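# The Price of a Misspecified Basis in Certainty Equivalent Linear Quadratic Control Is $\delta^2$, $\delta^{4/3}$ or $\delta$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pre-training can give an adaptive controller a basis for the dynamics, but only up to some error $\delta$. If the controller keeps fitting this basis by least squares and acts by certainty equivalence, its regret contains a term linear in the horizon $T$. Lee, Rantzer and Matni bounded the coefficient of this term by $\sqrt\delta$ in general, and by $\delta^2$ under persistent excitation. We ask which property of the true basis determines the coefficient, and find its exact order for every basis, over a ball of tasks with invertible state matrices. With the best exploration schedule it is $\delta^2$, $\delta^{4/3}$ or $\delta$, according to whether the map from basis weights to closed-loop matrices has full, constant deficient, or varying rank. The middle case includes companion forms and mechanical models with unknown accelerations. In that case, letting the exploration fade gives a coefficient that does not vanish with $\delta$, for every task and almost every direction of pre-training error. Without exploration, the gain updates can imitate any polynomial map, however small $\delta$ is.

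## 1 Introduction

A pre-trained model lets a controller adapt a few weights instead of learning a whole system. Such a model is never exact, so its value depends on how its error turns into control cost. In supervised learning with a fixed data distribution, an error $\delta$ in the features costs at most order $\delta^2$ in squared loss. In feedback control the fitted model also chooses the next data, and this can amplify the error.

Lee, Rantzer and Matni (2024) formalized the problem for the adaptive linear quadratic regulator (LQR). A learner controls
$$x_{t+1}=A^\star x_t+B^\star u_t+w_t,\qquad x_t\in\mathbb R^{d_x},\quad u_t\in\mathbb R^{d_u}. \tag{1}$$
The matrix $[A^\star\ B^\star]$ lies in the span of an unknown basis $\Phi^\star$, and the learner fits a basis $\hat\Phi$ at distance $\delta$ from it. Their bounds separate bases by whether the optimal controller excites all the weights. We ask whether this is the property that governs sensitivity to $\delta$. We show that the governing property is a rank condition, which splits bases into three classes.

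### 1.1 Related Work

**Adaptive Control.** Least squares with certainty equivalence (CE) goes back to the self-tuning regulator of Åström and Wittenmark (1973). Unmodeled dynamics and weak excitation are known to cause instability, bursting and chaos in particular schemes (Rohrs et al., 1985; Anderson, 1985; Mareels and Bitmead, 1986). Polderman (1986) showed that identifying the closed loop alone is generally insufficient for LQ optimality. Our Lemma 3 is a quantitative form of his observation.

**Nonasymptotic Adaptive LQR.** With a correct model class, CE attains the optimal $\sqrt T$ rate (Mania et al., 2019; Simchowitz and Foster, 2020), and structure can permit polylogarithmic regret (Cassel et al., 2020). Ziemann and Sandberg (2025) and Liu (2026) locate the boundary between these rates using parameter changes that the optimal closed loop cannot see. Under misspecification, the closed-loop changes that the basis cannot produce matter as well.

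**Learning with a Misspecified Model.** Lee, Rantzer and Matni (2024) bound the squared bias of least squares by $\delta^2$ divided by the excitation level. Lee, Toso et al. (2024), who also update the basis online, balance this bound with exploration variance of order $\delta$. Our upper bound with exponent one is that same balance, and we do not claim it as new. Neither analysis gives matching lower bounds. The mechanism behind our exponent $4/3$ is the discontinuity of the pseudo-inverse under a change of rank (Wedin, 1973). Self-consistent misspecified models, and cycles between them, are also studied in economics (Nyarko, 1991; Esponda and Pouzo, 2016).

### 1.2 Contributions

We prove matching upper and lower bounds on the coefficient of $T$ for the algorithm of Lee, Rantzer and Matni. Below, $d_\theta$ is the number of basis matrices.

| Closed-loop rank over the tasks | Their upper bound | Exact order |
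|---|---|---|
| equal to $d_\theta$ (persistent excitation) | $\delta^2$ | $\delta^2$ |
| equal to $d_x^2<d_\theta$ | $\sqrt\delta$ | $\delta^2$ |
| constant, below both $d_\theta$ and $d_x^2$ | $\sqrt\delta$ | $\delta^{4/3}$ |
| not constant | $\sqrt\delta$ | $\delta$ |

- The exponent $4/3$ is typical of its class. It holds at every task, for almost every direction of error in the basis.
- In that class, the usual fading exploration gives regret $\tilde O(\sqrt T)$ at $\delta=0$, but $cT$ at every small $\delta>0$, with $c$ independent of $\delta$.
- Without exploration, the gain updates can have attracting cycles and horseshoes whose size does not shrink with $\delta$.

### 1.3 Notation

The Euclidean and Frobenius norms are $\|\cdot\|$, and the operator norm is $\|\cdot\|_{\rm op}$. Let $\mathcal H=\mathbb R^{d_x\times(d_x+d_u)}$. For $X=[X_A\ X_B]\in\mathcal H$ and a gain $K$, write $X(K)=X_A+X_BK$.

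Positive constants $c,C$, and those in $O(\cdot)$, may depend on the true basis, the task set, the cost, the noise law and the fixed inputs of the algorithm. Unless stated otherwise, they do not depend on $\delta$, $T$, $\hat\Phi$ or the task.

## 2 Problem Formulation

### 2.1 System model

In (1), $x_1=0$ and the entries of the noise are i.i.d. and sub-Gaussian, with mean zero and variance one. The true and estimated bases span subspaces $\mathcal S,\hat{\mathcal S}\subset\mathcal H$ of the same dimension $d_\theta<\dim\mathcal H$. The system $\Theta^\star=[A^\star\ B^\star]$ lies in $\mathcal S$.

We assume that the subspace distance satisfies $d(\hat\Phi,\Phi^\star)\le\delta$. Equivalently, every $X$ in either subspace is within $\delta\|X\|$ of the other. A *direction* is a linear map $\Gamma:\mathcal S\to\mathcal H$ with $\|\Gamma\|_{\rm op}\le1/2$. For $\delta\le1$, the subspace
$$\hat{\mathcal S}=(I+\delta\Gamma)\mathcal S \tag{2}$$
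is at distance at most $\delta$ from $\mathcal S$.

**Assumption 1.** The task $\Theta^\star$ lies in a closed ball $\mathcal T$ of $\mathcal S$ with positive radius. Every system in $\mathcal T$ has an invertible state matrix and is stabilized by a known gain $K_0$.

### 2.2 Learning objective

The cost is $C_T=\sum_{t\le T}(x_t^\top Qx_t+\|u_t\|^2)$, with $Q\succeq I$. For a stabilizable $\Theta=[A\ B]$, let $K=K_\infty(\Theta)$ be the optimal gain and $P$ the Riccati solution. Put $L=A+BK$ and $H=I+B^\top PB$. Then
$$K+B^\top PL=0,\qquad P=Q+K^\top K+L^\top PL. \tag{3}$$
These quantities are real-analytic in $\Theta$, by the implicit function theorem. Stars denote their values at $\Theta^\star$. Since $A=(I+BB^\top P)L$, the matrix $L^\star$ is invertible.

Let $\mathsf DK$ be the derivative of $K_\infty$ at $\Theta^\star$. Differentiating (3) along an $X$ with $X(K^\star)=0$ gives $dP=0$, and therefore, as in Simchowitz and Foster (2020),
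$$\mathsf DK[X]=-(H^\star)^{-1}X_B^\top P^\star L^\star. \tag{4}$$

The regret is $\mathbf R_T=C_T-T\operatorname{tr}P^\star$. Completing the square gives
$$\mathbb E\mathbf R_t=S_t-\mathbb E\,x_{t+1}^\top P^\star x_{t+1},\qquad S_t=\sum_{s\le t}\mathbb E\big\|(H^\star)^{1/2}(u_s-K^\star x_s)\big\|^2. \tag{5}$$

### 2.3 Algorithm description

**Algorithm 1** (Lee, Rantzer and Matni, 2024). The inputs are $K_0$, epoch endpoints $\tau_k=2^{k-1}\tau_1$ with $T=\tau_{k_{\rm fin}}$, exploration levels $\sigma_k\ge0$, and bounds $x_b,K_b,\theta_b$. Set $K_1=K_0$ and $\tau_0=0$. In epoch $k$:

1. For $\tau_{k-1}<t\le\tau_k$, play $u_t=K_kx_t+\sigma_kg_t$, with independent $g_t\sim\mathcal N(0,I)$.
2. Let $\hat\Theta_k\in\hat{\mathcal S}$ minimize $\sum_t\|x_{t+1}-\Theta_Ax_t-\Theta_Bu_t\|^2$ over the data of this epoch.
3. Set $K_{k+1}=K_\infty(\hat\Theta_k)$.

The algorithm aborts, and plays $K_0$ from then on, as soon as $\|x_t\|^2\ge x_b^2\log T$, a gain is undefined or has norm at least $K_b$, or $\|\hat\Theta_k\|>\theta_b$.

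The last test is our only addition. The original algorithm has $\theta_b=\infty$.

## 3 Regret Bounds

Let $\mathcal M_K:\mathcal S\to\mathbb R^{d_x\times d_x}$ be the map $X\mapsto X(K)$. The *closed-loop rank* at a task $\Theta$ is $r(\Theta)=\operatorname{rank}\mathcal M_{K_\infty(\Theta)}$. Persistent excitation means $r=d_\theta$.

**Definition 1.** The basis is

- *full*, with exponent $p=2$, if $r=\min\{d_\theta,d_x^2\}$ throughout $\mathcal T$;
- *deficient*, with exponent $p=4/3$, if $r$ is a smaller constant on $\mathcal T$;
- *varying*, with exponent $p=1$, if $r$ is not constant on $\mathcal T$.

### 3.1 Certainty equivalent control with continual exploration

**Theorem 1.** Let Assumption 1 hold. Fix sufficiently large constants $\gamma,\tau_{\rm w},x_b,K_b,\theta_b$, where $\theta_b=\infty$ is allowed. Run Algorithm 1 with $\tau_{\rm w}\log^2T\le\tau_1\le2\tau_{\rm w}\log^2T$ and
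$$\sigma_k^2=\max\{\tau_k^{-1/2},\ \gamma\delta^p\}.$$
For all sufficiently small $\delta\ge0$, every task, and every $\hat\Phi$ with $d(\hat\Phi,\Phi^\star)\le\delta$,
$$\mathbb E\mathbf R_T\le C\sqrt T\log T+C\delta^pT.$$
If the basis is full and $\mathcal M_{K_0}$ also has rank $\min\{d_\theta,d_x^2\}$, the same bound holds with $\gamma=0$.

The converse must exclude two ways of not adapting at all. The initial gain could already be optimal. Also, an enormous estimate of $B^\star$ can freeze the gain, because the model then predicts that tiny changes of input have large effects.

**Assumption 2.** The gain $K_0$ is not optimal for any task. The bounds $x_b,K_b,\theta_b$ are fixed, and either $\theta_b<\infty$ or $\sigma_k\ge\delta$ for all $k$.

**Theorem 2.** Let Assumptions 1 and 2 hold. For every sufficiently small $\delta>0$ there are a task, a basis $\hat\Phi$ with $d(\hat\Phi,\Phi^\star)\le\delta$, and $T_0$ such that
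$$\mathbb E\mathbf R_T\ge c\,\delta^pT\qquad\text{for all }T\ge T_0.$$
This holds for every $\tau_1$ and every exploration sequence, even one chosen from past data with knowledge of the task.

If the basis is deficient, the conclusion holds for **every** task and the subspace (2), for **Lebesgue-almost every** direction $\Gamma$. In this statement, $c$ and the range of $\delta$ depend on the task and on $\Gamma$.

Thus the optimally tuned coefficient of $T$ has order exactly $\delta^p$. Persistent excitation is not necessary for the exponent two: a basis that can reproduce every closed-loop matrix does equally well.

These exponents describe Algorithm 1 and are not limits on all learners. Exploring with $\sigma=1$ for $\sqrt T$ steps, fitting once and freezing the gain gives $O(\sqrt T\log T+\delta^2T)$ for every basis, by Lemma 2(a) and the proof of Theorem 1. Theorem 2 therefore identifies the bases for which continuing to adapt is worse in order than stopping. They are exactly the bases that are not full.

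### 3.2 Certainty equivalent control with fading exploration

A learner who does not know $\delta$ would naturally take $\sigma_k^2=\tau_k^{-1/2}$. By Theorem 1, this gives regret $\tilde O(\sqrt T)$ when $\delta=0$. For a deficient basis, that guarantee has no margin.

**Theorem 3.** Let Assumptions 1 and 2 hold with $\theta_b<\infty$, and let the basis be deficient. For every task and almost every direction $\Gamma$, there are $c,\delta_0>0$ with the following property. If $0<\delta\le\delta_0$, the learner uses (2), and $\sigma_k\le\delta$ in the last four epochs, then
$$\mathbb E\mathbf R_T\ge cT\qquad\text{for all }T\ge T_0(\delta).$$
The constant $c$ does not depend on $\delta$.

So the gains do not settle near $K^\star$. The next result shows how freely they can behave.

**Theorem 4.** Let $F:\mathbb R^\ell\to\mathbb R^\ell$ be a polynomial map of degree at most $s$. Let $\Theta^\star$ be any stabilizable single-input system with $A^\star$ invertible and $d_x>\ell+\binom{\ell+s}{s}$. There are a neighborhood $\mathcal K$ of $K^\star$ and a polynomial map $\psi$ for which the following holds. For each $\eta>0$ there are a subspace $\mathcal S\ni\Theta^\star$, with $\mathcal M_K$ of constant deficient rank on $\mathcal K$, and a direction $\Gamma$ such that:

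1. For all $\delta\in(0,1]$ and $K\in\mathcal K$, exactly one model $\Theta_K$ in (2) satisfies $\Theta_K(K)=\Theta^\star(K)$. This model does not depend on $\delta$.
2. In the coordinates $K=K^\star+\eta(z,z')^\top$ with $z\in\mathbb R^\ell$, the map $K\mapsto K_\infty(\Theta_K)$ converges as $\eta\to0$ to $(z,z')\mapsto(F(z),\psi(z))$, in $C^1$ on bounded sets.

The map $K\mapsto K_\infty(\Theta_K)$ is the large-sample update of Algorithm 1 without exploration, by Lemma 1. Hyperbolic cycles and horseshoes of $F$ survive small $C^1$ perturbations. For a fixed small $\eta$, they are therefore present in this update, unchanged, for every $\delta\in(0,1]$. The residuals within an epoch give no warning, since the limiting model matches the closed loop exactly.

### 3.3 Proof sketch

In a long epoch, least squares minimizes a quantity comparable to $\|X(K)\|^2+\sigma^2\|X_B\|^2$, where $X$ is the model error. Exploration thus acts as a ridge penalty centered at the truth. A direction in which the estimated basis has closed-loop singular value $a$ turns a residual of size $\delta$ into a bias of size
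$$\frac{\delta a}{a^2+\sigma^2}.$$

For a full basis there are no small nonzero singular values, so the bias is $O(\delta)$. For a deficient basis, the error in $\hat\Phi$ lifts zero singular values to $a\asymp\delta$. The cost per step is then $\sigma^2+\min\{1,\delta^4/\sigma^4\}$, whose minimum has order $\delta^{4/3}$. For a varying basis, some task has $a\asymp\sqrt\delta$, which forces a cost of order $\delta$.

The difficulty is that $a$ depends on the gain, which depends on the previous fit. For the upper bound, we use that every later gain is within $O(\delta)$ of the optimal gain of some system in $\mathcal S$. For the lower bounds, we cannot assume convergence. We show instead that three consecutive epochs cannot all be cheap.

## 4 Examples

**Full.** Suppose $\mathcal S$ contains every matrix $[X_A\ 0]$, so that only $B^\star\ne0$ is structured. Persistent excitation fails at every gain. However, $\mathcal M_K$ is onto, so $p=2$.

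**Deficient.** Let $j$ rows of $[A\ B]$ be arbitrary, where $1\le j<d_x$. Let the other rows be known up to a common scale and contain no input term. This covers companion forms and Euler-discretized mechanical systems with unknown accelerations. At every gain the rank is $jd_x+1$, while $d_\theta=j(d_x+d_u)+1$. Hence $p=4/3$.

The smallest case has a closed form. Take
$$\Theta^\star=\begin{bmatrix}0&1&0\\a_1^\star&a_2^\star&b^\star\end{bmatrix},\qquad
\hat{\mathcal S}=\left\{\begin{bmatrix}\delta(b-\beta t)&t&0\\a_1&a_2&b\end{bmatrix}: t,a_1,a_2,b\in\mathbb R\right\},$$
with $\beta$ fixed. The weights $a_1,a_2$ fit the second closed-loop row exactly. After minimizing over $t$, the population objective is $v\delta^2(b-\beta)^2+\sigma^2(b-b^\star)^2$, where $v\asymp1$ depends on the state covariance. Its minimizer satisfies
$$\hat b-b^\star=(\beta-b^\star)\,\frac{v\delta^2}{v\delta^2+\sigma^2}.$$
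As exploration fades, $\hat b\to\beta$ for every $\delta>0$. An entry of size $\delta$ ends up determining the estimated input gain, including its sign.

**Varying.** Let $d_x\ge2$ and $\mathcal S=\operatorname{span}\{\Theta_0,N\}$, where $N=[-DK_\infty(\Theta_0)\ \ D]$ and $D$ has rank one. Center $\mathcal T$ at $\Theta_0$, where the closed-loop rank is one. At $\Theta_0+tN$ with small $t\ne0$, (4) shows that $N(K)$ is a matrix of rank one. It is not proportional to the invertible closed-loop matrix, so the closed-loop rank is two. Hence $p=1$.

## 5 Conclusion

The closed-loop rank determines how an error in a pre-trained basis affects CE control, and only three exponents occur. For bases of constant deficient rank, small misspecification gives no protection unless exploration is maintained.

Our constants are not explicit in the dimensions, and the lower bounds use invertibility of the state matrix. We have not treated least squares that retains all past data, where movement of the gain supplies excitation of its own. The exact exponent at a single fixed task where the rank jumps also remains open.

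## References

- B. D. O. Anderson. Adaptive systems, lack of persistency of excitation and bursting phenomena. *Automatica*, 1985.
- K. J. Åström and B. Wittenmark. On self tuning regulators. *Automatica*, 1973.
- A. Cassel, A. Cohen and T. Koren. Logarithmic regret for learning linear quadratic regulators efficiently. *ICML*, 2020.
- I. Esponda and D. Pouzo. Berk–Nash equilibrium: A framework for modeling agents with misspecified models. *Econometrica*, 2016.
- B. D. Lee, A. Rantzer and N. Matni. Nonasymptotic regret analysis of adaptive linear quadratic control with model misspecification. *L4DC*, 2024.
- B. D. Lee, L. F. Toso, T. T. Zhang, J. Anderson and N. Matni. Regret analysis of multi-task representation learning for linear-quadratic adaptive control. arXiv:2407.05781, 2024.
- Z. Liu. Controller identifiability: The boundary between logarithmic and square-root local minimax regret in structured adaptive LQR. arXiv:2609.37063, 2026.
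- H. Mania, S. Tu and B. Recht. Certainty equivalence is efficient for linear quadratic control. *NeurIPS*, 2019.
- I. Mareels and R. Bitmead. Non-linear dynamics in adaptive control: Chaotic and periodic stabilization. *Automatica*, 1986.
- Y. Nyarko. Learning in mis-specified models and the possibility of cycles. *Journal of Economic Theory*, 1991.
- J. W. Polderman. On the necessity of identifying the true parameter in adaptive LQ control. *Systems & Control Letters*, 1986.
- C. Rohrs, L. Valavani, M. Athans and G. Stein. Robustness of continuous-time adaptive control algorithms in the presence of unmodeled dynamics. *IEEE Transactions on Automatic Control*, 1985.
- M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability*, 2013.
- M. Simchowitz and D. Foster. Naive exploration is optimal for online LQR. *ICML*, 2020.
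- P.-Å. Wedin. Perturbation theory for pseudo-inverses. *BIT*, 1973.
- I. Ziemann and H. Sandberg. Regret lower bounds for learning linear quadratic Gaussian systems. *IEEE Transactions on Automatic Control*, 2025.

## Appendix A. Estimation Error Bounds

By (3) and compactness, there is $c_0\in(0,1]$ such that $\|K-K^\star\|\le c_0$ implies
$$\Theta^\star(K)^\top P^\star\,\Theta^\star(K)\preceq P^\star-I/2.$$
Call these gains, and $K_0$, *admissible*. Their closed loops are uniformly exponentially stable.

For an admissible $K$ and $\sigma\in[0,1]$, let $\Sigma_{K,\sigma}$ be the stationary state covariance, so that $I\preceq\Sigma_{K,\sigma}\preceq CI$. Define
$$\langle X,Y\rangle_{K,\sigma}=\operatorname{tr}\big(X(K)\Sigma_{K,\sigma}Y(K)^\top\big)+\sigma^2\operatorname{tr}(X_BY_B^\top).$$
The associated seminorm satisfies
$$\|X(K)\|\le\|X\|_{K,\sigma}\le C\big(\|X(K)\|+\sigma\|X_B\|\big),\qquad \sigma\|X\|\le C\|X\|_{K,\sigma}. \tag{6}$$
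Let $\bar\Theta$ minimize $\|\Theta-\Theta^\star\|_{K,\sigma}$ over $\hat{\mathcal S}$, and put $\bar X=\bar\Theta-\Theta^\star$. Then $\langle\bar X,Y\rangle_{K,\sigma}=0$ for all $Y\in\hat{\mathcal S}$.

### A.1 Variance Bound

**Lemma 1.** Play an admissible $K$ with exploration level $\sigma\in[0,1]$ for $\tau$ steps, starting from $x$. If $\lambda\ge1$ and $\tau\ge C(\lambda+\|x\|^2)$, then with probability at least $1-e^{-\lambda}$ every least squares fit $\hat\Theta\in\hat{\mathcal S}$ satisfies
$$\|\hat\Theta-\bar\Theta\|_{K,\sigma}^2\le C(\lambda+\|x\|^2)/\tau.$$

*Proof.* Let $\xi_t=(\Sigma_{K,\sigma}^{-1/2}x_t,\,g_t)$ and $\phi_t=(\xi_t,w_t)$. Suppose first that $x=0$. Then $\mathbb E\phi_t\phi_t^\top\to I$ geometrically. By stability, each entry of $\tau^{-1}\sum_t\phi_t\phi_t^\top$ is a quadratic form in the independent noise entries, whose matrix $M$ has $\|M\|_{\rm op}\le C/\tau$ and $\|M\|\le C/\sqrt\tau$.

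By the Hanson–Wright inequality (Rudelson and Vershynin, 2013), such a form is within $C(\|M\|\sqrt\lambda+\|M\|_{\rm op}\lambda)$ of its mean with probability at least $1-e^{-\lambda}$. A nonzero $x$ changes the sequence $(\phi_t)$ by at most $C\|x\|$ in $\ell_2$. A union bound over the entries and Cauchy–Schwarz therefore give, with the stated probability,
$$\Big\|\frac1\tau\sum_t\phi_t\phi_t^\top-I\Big\|\le\epsilon:=C\sqrt{\frac{\lambda+\|x\|^2}{\tau}}\le\frac12.$$

For $Y\in\mathcal H$ we have $Y_Ax_t+Y_Bu_t=\tilde Y\xi_t$, where $\tilde Y=[Y(K)\Sigma_{K,\sigma}^{1/2}\ \ \sigma Y_B]$ has norm $\|Y\|_{K,\sigma}$. With $X=\hat\Theta-\Theta^\star$, the normal equations read $\sum_t\langle\tilde X\xi_t-w_t,\tilde Y\xi_t\rangle=0$ for $Y\in\hat{\mathcal S}$. Hence
$$|\langle X,Y\rangle_{K,\sigma}|\le\epsilon\,(1+\|X\|_{K,\sigma})\,\|Y\|_{K,\sigma}.$$
For $Y=\hat\Theta-\bar\Theta$, the left side equals $\|Y\|_{K,\sigma}^2$. Since $X=\bar X+Y$, we obtain $\|Y\|_{K,\sigma}\le2\epsilon(1+\|\bar X\|_{K,\sigma})\le C\epsilon$. ∎

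### A.2 Bias Bound

Suppose $r$ is constant on $\mathcal T$. The minors of $\mathcal M_{K_\infty(\Theta)}$ of order $r+1$ are analytic in $\Theta\in\mathcal S$ and vanish on $\mathcal T$, so they vanish on a slightly larger ball. By continuity and compactness, there is a larger ball $\mathcal T^+$ on which the rank equals $r$ and all nonzero singular values are at least $c$.

**Lemma 2.** There is $c_1>0$ such that the following hold for sufficiently small $\delta$.

(a) For admissible $K$ and $\sigma\in[0,1]$, we have $\|\bar X\|_{K,\sigma}\le C\delta$. Thus $\|\bar X\|\le C\delta/\sigma$ when $\sigma>0$.

Now let $\sigma\in(0,1]$ and $K=K_\infty(\Theta_1)$, where $\Theta_1\in\hat{\mathcal S}$ and $\|\Theta_1-\Theta^\star\|\le c_1$. Then $K$ is admissible, and:

(b) If the basis is deficient, then $\|\bar X\|\le C(\delta+\delta^2/\sigma^2)$.

(c) If the basis is full, then $\|\bar X\|\le C\delta$. This also holds for $K=K_0$ if $\mathcal M_{K_0}$ has full rank.

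*Proof.* Let $\Theta_\circ$ be the orthogonal projection of $\Theta^\star$ onto $\hat{\mathcal S}$, so that $\|\Theta_\circ-\Theta^\star\|\le C\delta$. Comparing $\bar\Theta$ with $\Theta_\circ$ and using (6) proves (a). Admissibility of $K_\infty(\Theta_1)$ follows from continuity.

(b) If $\sigma<\delta$, the claim follows from (a). Otherwise (a) gives $\|\bar X\|\le C$.

Let $\Theta'\in\mathcal T^+$ be the projection of $\Theta_1$ onto $\mathcal S$, and put $K'=K_\infty(\Theta')$. Then $\|K-K'\|\le C\delta$. Let $Z$ be the projection of $\bar X$ onto $\mathcal S$. We have
$$\|Z-\bar X\|=\operatorname{dist}(\bar\Theta,\mathcal S)\le C\delta,\qquad \|Z(K')\|\le\|\bar X(K)\|+C\delta\le C\delta.$$
The nonzero singular values of $\mathcal M_{K'}$ are at least $c$, so $Z$ is within $C\delta$ of some $N\in\ker\mathcal M_{K'}$.

Let $Y$ be the projection of $N$ onto $\hat{\mathcal S}$. Then $\|Y-\bar X\|\le C\delta$, and
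$$\|Y(K)\|=\|(Y-N)(K)+N_B(K-K')\|\le C\delta\|N\|.$$
Put $b=\|\bar X_B\|$. Since $\|\bar X(K)\|\le C\delta$, both $\|\bar X\|$ and $\|N\|$ are at most $C(b+\delta)$. The identity $\langle\bar X,Y\rangle_{K,\sigma}=0$ now gives
$$\sigma^2(b^2-C\delta b)\le\sigma^2\operatorname{tr}(\bar X_BY_B^\top)\le C\|\bar X(K)\|\,\|Y(K)\|\le C\delta^2(b+\delta).$$
Solving this quadratic inequality yields $b\le C(\delta+\delta^2/\sigma^2)$.

(c) Full rank is an open condition. For small $c_1$ and $\delta$, the map $Y\mapsto Y(K)$ on $\hat{\mathcal S}$ therefore has $\min\{d_\theta,d_x^2\}$ singular values that are at least $c$.

If the map is injective, then $\|\bar\Theta-\Theta_\circ\|\le C\|(\bar\Theta-\Theta_\circ)(K)\|\le C\delta$. If it is onto, some $Y\in\hat{\mathcal S}$ with $\|Y\|\le C\delta$ satisfies $(\Theta_\circ+Y-\Theta^\star)(K)=0$. Comparing $\bar\Theta$ with $\Theta_\circ+Y$ gives $\|\bar X\|_{K,\sigma}\le C\sigma\delta$, and (6) completes the proof. ∎

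### A.3 Recovering the Model from Its Gain

**Lemma 3.** Let $\hat\Theta=[\hat A\ \hat B]$ be stabilizable with $\|\hat\Theta\|\le M$, and put $X=\hat\Theta-\Theta^\star$ and $K^+=K_\infty(\hat\Theta)$. For any gain $K$, let
$$h=\|K-K^\star\|+\|K^+-K^\star\|+\|X(K)\|.$$
If $h\le c$, then $\|X\|\le Ch$. Here $c$ and $C$ also depend on $M$.

*Proof.* The optimal closed loop of the model is
$$\hat L=L^\star+B^\star(K^+-K^\star)+X(K)+X_B(K^+-K)=L^\star+O(h).$$
The Lyapunov equation in (3) then gives $\hat P=P^\star+O(h)$. Subtracting the first identity in (3) for the two systems yields $X_B^\top P^\star L^\star=O(h)$. The inverse of $P^\star L^\star$ is uniformly bounded over $\mathcal T$, so $X_B=O(h)$. Finally, $X_A=X(K)-X_BK=O(h)$. ∎

## Appendix B. High Probability Bound on the Success Event

Write $\bar\Theta_k$ for the population fit at $(K_k,\sigma_k)$, and let $\omega_t=\|w_t\|+\|g_t\|$.

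**Lemma 4.** In the setting of Theorem 1, there is an event $\mathcal E$ of probability at least $1-CT^{-2}$ on which the algorithm does not abort, all gains are admissible, and
$$\|\hat\Theta_k-\Theta^\star\|^2\le C\big(\delta^p+\tau_k^{-1/2}\log T\big)\qquad\text{for }k\ge2.$$

*Proof.* Take $\delta$ small enough that $\sigma_k\le1$. With probability at least $1-T^{-2}$, we have $\max_t\omega_t^2\le C\log T$.

The gains within $c_0$ of $K^\star$ share a Lyapunov function. So, as long as the learner has played $K_0$ followed only by such gains,
$$\|x_t\|\le C\sum_{s<t}\varrho^{\,t-s}\omega_s \tag{7}$$
for a fixed $\varrho<1$. In particular, $\|x_t\|^2\le C\log T<x_b^2\log T$.

Apply Lemma 1 with $\lambda=3\log T$, conditionally at the start of each epoch reached in this way. The epoch has length at least $\tau_k/2$. By (6) and Lemma 2(a),
$$\|\hat\Theta_k-\bar\Theta_k\|^2\le\frac{C\log T}{\tau_k\sigma_k^2}\le\frac{C\log T}{\sqrt{\tau_k}}\le\frac C{\sqrt{\tau_{\rm w}}},\qquad \|\bar\Theta_k-\Theta^\star\|\le\frac C{\sqrt\gamma}.$$
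These constants do not depend on $\gamma$ or $\tau_{\rm w}$. In the case $\gamma=0$, replace the last bound by $C\delta$, using Lemma 2(c).

Hence $\|\hat\Theta_k-\Theta^\star\|\le c_1$. The next gain is within $c_0$ of $K^\star$ and the norm tests pass, so the induction continues. A union bound over the epochs gives the stated probability.

For $k\ge2$, Lemma 2 applies with $\Theta_1=\hat\Theta_{k-1}$. It bounds the squared bias by $C\delta^2$, $C(\delta^2+\delta^4/\sigma_k^4)$ and $C\delta^2/\sigma_k^2$ in the full, deficient and varying cases. Each bound is $O(\delta^p)$. ∎

## Appendix C. Proof of Main Results

### C.1 Proof of Theorem 1

By (5), $\mathbb E\mathbf R_T\le S_T$. Following Cassel et al. (2020), we split this sum over $\mathcal E$ and its complement.

On $\mathcal E$ the bound (7) holds, so $\mathbb E[\mathbf 1_{\mathcal E}\|x_t\|^2]\le C$. The first two epochs contribute $O(\log^2T)$. By Lemma 4 and the local Lipschitz continuity of $K_\infty$, each step of an epoch $k\ge3$ contributes at most $C(\delta^p+\tau_k^{-1/2}\log T+\sigma_k^2)$. These terms sum to $O(\delta^pT+\sqrt T\log T)$.

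On any trajectory, the abort rule and the stability of $K_0$ give $\|x_t\|+\|u_t\|\le C(\sqrt{\log T}+\max_s\omega_s)$. The total loss therefore has $L^2$ norm $O(T\log T)$. By Cauchy–Schwarz, $\mathcal E^c$ contributes $O(\log T)$. ∎

### C.2 From Consecutive Epochs to Regret

When $k_{\rm fin}\ge4$, put $k=k_{\rm fin}-2$. Call a run *$(h,\epsilon)$-quiet* if all of the following hold:

- It enters epoch $k+1$ without aborting.
- $\|K_j-K^\star\|\le h$ for $j=k-1,k,k+1$.
- $\sigma_j\le h$ and $\|\hat\Theta_j-\bar\Theta_j\|_{K_j,\sigma_j}\le\epsilon$ for $j=k-1,k$.

**Lemma 5.** Let $0<h\le\min\{c_0,\|K_0-K^\star\|/2\}$ and $\epsilon>0$. If $k_{\rm fin}\le3$, or if no run is $(h,\epsilon)$-quiet, then $\mathbb E\mathbf R_T\ge ch^2T$ for all $T\ge T_0(h,\epsilon)$.

*Proof.* Consider a time $t$ that is not first in its epoch. Let $u_t^\circ=K_t^\circ x_t+\sigma_t^\circ g_t$ be the input that would be played if the state test were skipped at time $t$. The pair $(K_t^\circ,\sigma_t^\circ)$ is determined before $w_{t-1}$ and $g_t$ are drawn. Also, $u_t^\circ\ne u_t$ at most once. Call $t$ *costly* if $\|K_t^\circ-K^\star\|>h$ or $\sigma_t^\circ>h$. Every such time after an abort is costly.

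At a costly time, some coordinate of $u_t^\circ-K^\star x_t$ has conditional second moment at least $h^2/d_u$. Its conditional fourth moment is at most $C$ times the square of its second moment. By the Paley–Zygmund inequality, $\min\{\|u_t^\circ-K^\star x_t\|^2,h^2\}$ has conditional mean at least $ch^2$. Since $H^\star\succeq I$,
$$S_{\lfloor T/2\rfloor}\ge ch^2\,\mathbb E\,\#\{\text{costly }t\le T/2\}-h^2.$$

If $k_{\rm fin}\le3$, every $t\in[2,T/4]$ is costly. Otherwise, epochs $k-1,k,k+1$ lie in $[1,T/2]$ and each has length at least $T/16$. Apply Lemma 1 with $\lambda=2$ to each of epochs $k-1,k$ that starts without an abort, with gain error and exploration level at most $h$. For large $T$, with probability at least $1/2$, every such epoch that is completed has sampling error at most $\epsilon$.

On this event, the run can fail to be quiet only through an abort, a large gain error or a large exploration level. In each case, all but the first step of one of the three epochs are costly. Hence $S_{\lfloor T/2\rfloor}\ge ch^2T$.

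It remains to handle the terminal term in (5). We may assume $\mathbb EC_T\le2T\operatorname{tr}P^\star$, since otherwise the regret exceeds $T$. As $Q\succeq I$, some $t\in[T-\sqrt T-1,\,T-1]$ has $\mathbb E\|x_{t+1}\|^2\le C\sqrt T$. Using $C_T\ge C_t$ and (5) gives $\mathbb E\mathbf R_T\ge S_{\lfloor T/2\rfloor}-C\sqrt T$. ∎

### C.3 Proof of Theorems 2 and 3

We use subspaces of the form (2), set $\epsilon=\delta^2h$, and show that quiet runs are impossible. Throughout, $h$ and $\delta$ are small.

Consider a quiet run. For $j=k-1,k$, put $X_j=\hat\Theta_j-\Theta^\star$ and
$$\rho_j=\min_{Y\in\hat{\mathcal S}}\|Y-\Theta^\star\|_{K_j,\sigma_j}\le C\delta.$$
Then $\|X_j\|_{K_j,\sigma_j}\le\rho_j+\epsilon$. The estimates are bounded, either by $\theta_b$ or, when $\sigma_j\ge\delta$, by (6). Lemma 3 therefore gives
$$\|X_j(K_j)\|\le\rho_j+\epsilon,\qquad \|X_j\|\le C(h+\rho_j). \tag{8}$$

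Abbreviate $X=X_k$, $K=K_k$ and $\sigma=\sigma_k$. Write $\hat\Theta_k=(I+\delta\Gamma)(\Theta^\star+Z)$ with $Z\in\mathcal S$. Then
$$X=Z+\delta\Gamma\Theta^\star+\delta\Gamma Z,\qquad \|Z\|\le C(h+\delta). \tag{9}$$

For a unit $E\in\mathcal H$, let $\Gamma_E$ be the direction $Y\mapsto\langle Y,\Theta^\star\rangle E/(2\|\Theta^\star\|)$. It satisfies $\Gamma_E\Theta^\star=aE$, where $a=\|\Theta^\star\|/2\in[c,C]$.

**Full bases.** We claim that some task has a unit $E\notin\mathcal S$ with $E(K^\star)=0$. Otherwise $\mathcal S$ contains $[-DK'\ \ D]$ for every $D$ and every $K'\in K_\infty(\mathcal T)$. By (4) and the invertibility of $L^\star$, the restriction of $K_\infty$ to $\mathcal S$ is then a submersion at interior tasks. So $K_\infty(\mathcal T)$ contains an open set, and the matrices $[-DK'\ \ D]$ span $\mathcal H$. This contradicts $d_\theta<\dim\mathcal H$.

Take this task, $\Gamma=\Gamma_E$ and $h=\eta\delta$, with $\eta\le1$. The candidate $\Theta^\star+a\delta E\in\hat{\mathcal S}$ shows that $\rho_k\le C\delta h$. Thus (8) gives $\|X\|\le C\eta\delta$. On the other hand, (9) gives
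$$\|X\|\ge\operatorname{dist}(X,\mathcal S)\ge a\delta\operatorname{dist}(E,\mathcal S)-C\delta^2\ge c\delta.$$
This is a contradiction for a small constant $\eta$. Lemma 5 gives the bound $c\delta^2T$.

**Varying bases.** Some ordered singular value of $\mathcal M_{K_\infty(\Theta)}$ is zero at one task and positive at another. By continuity, for every small $\delta$ it equals $\sqrt\delta$ at some task $\Theta^\star$. Let $N\in\mathcal S$ and $U$ be corresponding unit singular vectors, so that
$$N(K^\star)=\sqrt\delta\,U,\qquad |\langle U,Y(K^\star)\rangle|\le\sqrt\delta\,\|Y\|\quad\text{for all }Y\in\mathcal S.$$
Take $\Gamma=\Gamma_{[U\ 0]}$ and $h=\eta\sqrt\delta$, with $\eta\le1$ and $\delta$ small enough that $\delta\le h$.

The candidate $(I+\delta\Gamma)(\Theta^\star-a\sqrt\delta N)$ has model error $O(\sqrt\delta)$. Its closed-loop error at $K^\star$ is $O(\delta^{3/2})$, because the two terms of order $\delta$ cancel. Hence $\rho_k\le C\sqrt\delta\,h$. By (8), $\|X\|\le Ch$ and
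$$\|X(K^\star)\|\le\|X(K)\|+h\|X\|\le C\sqrt\delta\,h.$$
But (9) gives $\langle U,X(K^\star)\rangle\ge a\delta-C\sqrt\delta\,h$. Together these imply $a\le C\eta$, which is false for a small constant $\eta$. Lemma 5 gives the bound $c\delta T$.

**Deficient bases.** Fix any task and a unit $N\in\ker\mathcal M_{K^\star}$. Write $\langle V,V'\rangle_\Sigma=\operatorname{tr}(V\Sigma V'^\top)$ and $\Sigma^\star=\Sigma_{K^\star,0}$. Let $\Pi$ be the $\Sigma^\star$-orthogonal projector onto the complement of the range of $\mathcal M_{K^\star}$. Deficiency ensures both that $N$ exists and that $\Pi\ne0$. Define
$$E=(\Gamma\Theta^\star)(K^\star),\qquad V=(\Gamma N)(K^\star)+N_B\,\mathsf DK[\Gamma\Theta^\star],\qquad q(\Gamma)=\langle\Pi V,E\rangle_{\Sigma^\star}.$$

The function $q$ is a polynomial in $\Gamma$. Since $\Theta^\star(K^\star)=L^\star\ne0=N(K^\star)$, the matrices $\Theta^\star$ and $N$ are linearly independent. So $\Gamma\Theta^\star$ and $\Gamma N$ can be prescribed separately. Once $\Pi E\ne0$, the function $q$ is nonconstant in $\Gamma N$. Hence $q(\Gamma)\ne0$ for almost every $\Gamma$.

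We claim that a quiet run with $\delta\le h$ must satisfy
$$\delta^2|q(\Gamma)|\le Ch(\delta^2+\sigma^2). \tag{10}$$

Write $\hat\Theta_{k-1}=(I+\delta\Gamma)\Theta'$ with $\Theta'\in\mathcal S$. By (8), $\Theta'=\Theta^\star+O(h)$, so $\Theta'\in\mathcal T^+$. With $K'=K_\infty(\Theta')$, smoothness gives
$$K-K'=\delta\,\mathsf DK[\Gamma\Theta^\star]+O(\delta h). \tag{11}$$

The maps $\mathcal M_{K'}$ and $\mathcal M_{K^\star}$ have equal rank, differ by $O(h)$, and have nonzero singular values at least $c$. Their kernels, and their ranges, are therefore $O(h)$ apart. So there is $N'\in\ker\mathcal M_{K'}$ with $N'=N+O(h)$. Moreover, $\Sigma:=\Sigma_{K,\sigma}=\Sigma^\star+O(h)$. Hence the $\Sigma$-orthogonal projector $\Pi'$ onto the complement of the range of $\mathcal M_{K'}$ equals $\Pi+O(h)$.

Choose $W\in\mathcal S$ with $\|W\|\le C$ and $W(K')=(\Pi'-I)V$. Define the test matrix
$$Y=(I+\delta\Gamma)(N'+\delta W)\in\hat{\mathcal S}.$$
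Using $N'(K)=N'_B(K-K')$, (9) and (11), we get
$$Y(K)=\delta\,\Pi'V+O(\delta h),\qquad X(K)=Z(K')+\delta E+O(\delta h).$$
The term $Z(K')$ is $\Sigma$-orthogonal to $\Pi'V$, and $\|X(K)\|\le C\delta$ by (8). Therefore
$$\langle X(K),Y(K)\rangle_\Sigma=\delta\,\langle X(K),\Pi'V\rangle_\Sigma+O(\delta^2h)=\delta^2q(\Gamma)+O(\delta^2h).$$

The remaining part of $\langle X,Y\rangle_{K,\sigma}$ is $\sigma^2\operatorname{tr}(X_BY_B^\top)=O(\sigma^2h)$. Finally, orthogonality of the population fit gives
$$|\langle X,Y\rangle_{K,\sigma}|=|\langle\hat\Theta_k-\bar\Theta_k,Y\rangle_{K,\sigma}|\le C\epsilon=C\delta^2h.$$
These three estimates prove (10).

Now fix $\Gamma$ with $q(\Gamma)\ne0$. For Theorem 2, take $h=\eta\delta^{2/3}$. Since $\sigma\le h$, (10) gives $|q(\Gamma)|\le C(\eta\delta^{2/3}+\eta^3)$. This is false for small $\eta$, and Lemma 5 gives the bound $c\delta^{4/3}T$.

For Theorem 3, take $h=\eta$ and $\delta\le\eta$. Since $\sigma\le\delta$, (10) gives $|q(\Gamma)|\le C\eta$. This is false for a small $\eta$ that does not depend on $\delta$, and Lemma 5 gives the bound $c\eta^2T$. ∎

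### C.4 Proof of Theorem 4

We build a basis in which matching the closed loop forces the weights to be monomials of the gain.

Write $F(z)=\sum_{|\alpha|\le s}f_\alpha z^\alpha$, a sum over $M=\binom{\ell+s}{s}$ multi-indices. The matrix $J=-(H^\star)^{-1}(L^\star)^\top P^\star$ is invertible. For $\lambda\in\{1,2\}$, define
$$b_\alpha=J^{-1}(f_\alpha,\ \lambda e_\alpha,\ 0)\in\mathbb R^{d_x},$$
where the $e_\alpha$ are the standard basis vectors of $\mathbb R^M$. The $b_\alpha$ are linearly independent.

The vector $JL^\star e_1$ has a nonzero first coordinate. If it lay in the span of the $Jb_\alpha$ for both values of $\lambda$, its first $\ell$ coordinates would equal half of themselves, which is impossible. So we can choose $\lambda$ with $L^\star e_1\notin\operatorname{span}\{b_\alpha\}$. As $d_x\ge M+2$, there is a further vector $b_*$ independent of all these. Let $\mathcal K$ be a neighborhood of $K^\star$ on which $\Theta^\star(K)e_1$, $b_*$ and the $b_\alpha$ remain independent.

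For $\mu=(\mu_\alpha)_{|\alpha|\le s+1}$, define $X^\mu\in\mathcal H$ by
$$X^\mu_B=\sum_{|\alpha|\le s}\mu_\alpha b_\alpha,\qquad X^\mu(K^\star)=-\eta\sum_{i\le\ell}\sum_{|\alpha|\le s}\mu_{\alpha+e_i}\,b_\alpha e_i^\top.$$
Let $\mathcal S$ consist of the matrices
$$W=t\Theta^\star+X^\mu+[Y\ 0],$$
where the first $\ell$ columns of $Y$ vanish.

The coordinates $(t,\mu,Y)$ are unique. Indeed, if $W=0$, the first column of $W(K^\star)$ gives $t=0$. The input block and the first $\ell$ columns then give $\mu=0$, and so $Y=0$. We may therefore define
$$\Gamma W=(\mu_0-\eta t)\,[b_*e_1^\top\ \ 0],$$
with $b_*$ scaled so that $\|\Gamma\|_{\rm op}\le1/2$.

Let $K=K^\star+\eta(z,z')^\top\in\mathcal K$. For $i\le\ell$, column $i$ of $(W+\delta\Gamma W-\Theta^\star)(K)$ is
$$(t-1)\Theta^\star(K)e_i+\eta\sum_{|\alpha|\le s}(z_i\mu_\alpha-\mu_{\alpha+e_i})\,b_\alpha+\delta(\mu_0-\eta t)\,b_*\mathbf 1_{i=1}.$$
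For $\delta>0$, independence shows that these columns all vanish exactly when $t=1$, $\mu_0=\eta$ and $\mu_{\alpha+e_i}=z_i\mu_\alpha$. This means $\mu_\alpha=\eta z^\alpha$. A unique $Y$ then cancels the remaining columns. So the unique exact fit is
$$\Theta_K=\Theta^\star+\eta\,[-G(z)K\ \ G(z)],\qquad G(z)=\sum_{|\alpha|\le s}z^\alpha b_\alpha,$$
which does not depend on $\delta$. This proves the first statement.

Uniqueness also shows that the closed-loop map is injective on $\hat{\mathcal S}$, so $d_\theta\le d_x^2$. When $\delta=0$, the same equations leave only $\mu_0$ free. Hence $\mathcal M_K$ has rank $d_\theta-1$ throughout $\mathcal K$, which is constant and deficient.

In the rescaled coordinates, the update is $\eta^{-1}(K_\infty(\Theta_K)-K^\star)^\top$. The numerator is analytic in $(\eta,z,z')$ and vanishes at $\eta=0$. So the quotient extends analytically to $\eta=0$, and converges in $C^1$ on bounded sets. By (4), its limit is
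$$JG(z)=\big(F(z),\ \lambda(z^\alpha)_{|\alpha|\le s},\ 0\big).$$
This proves the second statement. ∎
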